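# A Second-Order Mesh-Independence Principle for Extrapolated Quadratic Penalties and Its Arithmetic Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensional optimization, extrapolation raises the order of the quadratic penalty method. We ask how much of this gain is mesh-independent for the control bounds of a semilinear elliptic boundary control problem. We consider convex polygons, a smooth nonlinearity and quasi-uniform linear finite elements. The solution is assumed to have finitely many transversal switching points and to satisfy a second order condition. If the adjoint state is extrapolated and then projected, two penalty solutions give order two in the maximum norm, with a mesh-independent constant. Three solutions give order three for the continuous problem, but at this order mesh-independence can fail. Under further nondegeneracy conditions we study the supremum of the mesh-independent orders along a one-parameter family of desired states. For three or more penalty solutions it lies between 2 and 3, and it equals 2 on a residual set of parameters. For equidistant boundary nodes it equals $2+1/(1+\kappa)$ for almost every parameter, where $\kappa$ is the exponent of convergence of the sequence of mesh sizes. This gives $5/2$ for the meshes $h=1/N$ and $3$ for the meshes $h=2^{-k}$.

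**Keywords:** optimal boundary control, mesh-independence principle, quadratic penalty, Richardson extrapolation, control reduction, Diophantine approximation.

## 1. Introduction, problem formulation

For a smooth nondegenerate nonlinear program the penalty solution is a smooth function of the penalty parameter $s$. Hence $m$ such solutions can be combined to an approximation of order $s^m$ (see Fiacco and McCormick [5]). The constants in this theory depend on the dimension. Grossmann and Winkler showed that the first order bound $Cs$ holds with a mesh-independent constant, for distributed control in [11] and for semilinear boundary control in [10]. The aim of the present paper is to find out whether their principle extends to the higher orders provided by extrapolation.

Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$, and let $f\in C^\infty(\mathbb R)$ with $f'\ge0$. Further, let $\alpha>0$, $a<b$ and $y_d,\eta\in C^{0,\gamma}(\bar\Omega)$ with $0<\gamma\le 1/4$. We consider

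$$
\begin{aligned}
&J(u):=\tfrac12\|y-y_d-\tau\eta\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Gamma)}^2\to\min!\\
&\text{subject to}\quad -\Delta y+f(y)=0\ \text{in }\Omega,\qquad \partial_ny+y=u\ \text{on }\Gamma,\qquad a\le u\le b .
\end{aligned}\tag{1}
$$

The small parameter $\tau$ serves to make statements about almost all data.

Let $H$ be a sequence of mesh sizes decreasing to zero. For $h\in H$ let $V_h$ be the space of continuous piecewise linear functions on a shape regular triangulation whose elements have diameters comparable to $h$. As in [10, 12] only the state is discretized, and integrals are evaluated exactly. This defines functionals $J_h$. The index $h=0$ refers to the continuous problem, with $V_0=H^1(\Omega)$. With $\Pi t:=\max\{a,\min\{b,t\}\}$ the penalized problems read

$$
J_h(u)+\frac1{2s}\|u-\Pi u\|_{L^2(\Gamma)}^2\to\min!\qquad u\in L^2(\Gamma).\tag{2}
$$

Let $p_h(s)$ be the adjoint state of (2) and put $q_h(s):=-p_h(s)|_\Gamma/\alpha$. We fix $m\ge2$, numbers $1=\theta_1>\dots>\theta_m>0$ and the Richardson weights $\omega_j:=\prod_{k\ne j}\theta_k/(\theta_k-\theta_j)$. They satisfy

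$$
\omega_1\neq0,\qquad\sum_j\omega_j=1,\qquad \sum_j\omega_j\theta_j^k=0\quad(1\le k<m).\tag{3}
$$

The discrete optimal control $\bar u_h$ is approximated by

$$
\hat u_h(s):=\Pi\Big(\sum_{j=1}^m\omega_j\,q_h(\theta_js)\Big).\tag{4}
$$

We assume transversal switching and a second order condition (Assumption 1). Theorem 1 then shows that (4) has the mesh-independent order two, whereas extrapolation of the controls themselves cannot in general exceed the order $3/2$.

For $m\ge3$ the continuous problem has order three. So does each sufficiently fine discrete problem whose switching points are not nodes. Nevertheless the mesh-independent order can be smaller, because $d^2q_h/ds^2$ jumps whenever a switching point passes a node. What matters is how close the switching points come to the nodes along the whole sequence $H$. Under the nondegeneracy conditions of Assumption 2, Theorem 2 determines the resulting order for a residual set of $\tau$ and, for equidistant boundary nodes, for almost all $\tau$.

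The idea of approximating the adjoint state first and projecting afterwards is taken from the first order update strategies of Griesse, Grund and Wachsmuth [8]. Expansions for interior penalties in the continuous semilinear problem were derived by Bonnans and Silva [1]. Gfrerer and Gangl [6] observed a related loss of smoothness in shape sensitivities when an interface crosses element boundaries. Our counting argument is a variant of the overlap estimates of Duffin and Schaeffer [4], and exponents of convergence enter Diophantine approximation with restricted denominators in [2]. We know of no earlier mesh-independent order above one for extrapolation of (2), and of no result on its limits.

## 2. Basics

Constants $c,C>0$ never depend on $h$ or $s$. We put
$$B(y,v):=\int_\Omega\nabla y\cdot\nabla v+\int_\Gamma yv$$
and denote by $R_h$ the related Ritz projection. For a functional $\Lambda$ we define $G_h\Lambda\in V_h$ by $B(G_h\Lambda,v)=\Lambda(v)$ for all $v\in V_h$. Functions on $\Omega$ act by integration, $w\delta_\Gamma$ is the functional $v\mapsto(w,v)_\Gamma$, and $\delta_\xi$ is a Dirac measure. On the space $\mathcal M$ of Radon measures on $\bar\Omega$ the operator $G_0$ is defined by transposition. Further, let
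$$Y:=L^{4/3}(\Omega)\oplus L^2(\Gamma)\delta_\Gamma .$$
The symbol $\partial$ denotes the tangential derivative on $\Gamma$, taken from the right at nodes.

Convexity of $\Omega$ gives (see [9])

$$
\|G_0(v+w\delta_\Gamma)\|_{H^2(\Omega)}\le C\big(\|v\|_{L^2(\Omega)}+\|w\|_{H^1(\Omega)}\big).\tag{5}
$$

We also use local $W^{2,p}$ and Schauder estimates at flat parts of $\Gamma$ [7, 9], standard finite element estimates [3], and the following consequence of the interior estimates of Schatz and Wahlbin [13, Theorems 1.1 and 1.2].

Let $D\Subset D'$ be fixed discs covered by a quasi-uniform mesh, and let $v\in W^{1,\infty}(D')$. Let $v_h$ be a linear finite element function such that $e=v-v_h$ satisfies $(\nabla e,\nabla\chi)=\Lambda(\chi)$ for all finite element functions $\chi$ supported in $D'$. Let $e_I$ be the nodal interpolation error of $v$, and let $|\Lambda|_k$ be the norm in the dual of $W_0^{k,1}(D')$. Then, with a fixed power $\ell_h$ of $|\ln h|$,

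$$
\|e\|_{W^{1,\infty}(D)}\le C\big(\|e_I\|_{W^{1,\infty}(D')}+\|e\|_{L^2(D')}+\ell_h|\Lambda|_1\big),\tag{6}
$$

$$
\|e\|_{L^\infty(D)}\le C\ell_h\big(\|e_I\|_{L^\infty(D')}+h\|e_I\|_{W^{1,\infty}(D')}+\|e\|_{L^2(D')}+h|\Lambda|_1+|\Lambda|_2\big).\tag{7}
$$

**Lemma 1.** *Let $\Gamma_0\subset\Gamma$ be a finite union of closed segments containing no corner.*

*(a) $G_0:Y\to H^{5/4}(\Omega)$ is bounded, and*
$$\|G_h-G_0\|_{Y\to C(\bar\Omega)}+\|G_h-G_0\|_{\mathcal M\to L^4(\Omega)}\le Ch^{1/4}.$$

*(b) For $v\in L^4(\Omega)$ we have*
$$\|G_0v\|_{C^{1,1/2}(\Gamma_0)}+h^{-1/2}\|(G_h-G_0)v\|_{W^{1,\infty}(\Gamma_0)}\le C\|v\|_{L^4(\Omega)}.$$
*The maps $\Gamma_0\ni\xi\mapsto G_h\delta_\xi\in L^{4/3}(\Omega)$ are Lipschitz continuous uniformly in $h$.*

*(c) For $v\in H^2(\Omega)$ and $e=v-R_hv$ we have*
$$\|e\|_{L^2(\Omega)}+\|e\|_{H^{-1/2}(\Gamma)}+h\|e\|_{C(\bar\Omega)}\le Ch^2\|v\|_{H^2(\Omega)}.$$
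*If in addition $v$ is $C^2$ up to the boundary near $\Gamma_0$, then for each $\varepsilon>0$*
$$\|e\|_{C(\Gamma_0)}\le C_\varepsilon h^{2-\varepsilon},\qquad\|e\|_{W^{1,\infty}(\Gamma_0)}\le Ch .$$
*These constants depend on $v$ only through its $H^2$ norm and its local $C^2$ norm.*

*Proof.* Interpolation between (5) and the energy estimate shows that $G_0$ maps $H^{3/4}(\Omega)^*\supset Y$ into $H^{5/4}(\Omega)$. For $1<t\le2$ the Aubin–Nitsche estimate $\|v-R_hv\|_{L^2}\le Ch^t\|v\|_{H^t}$ and an inverse inequality give
$$\|v-R_hv\|_{C(\bar\Omega)}\le Ch^{t-1}\|v\|_{H^t}.$$
Since $G_h=R_hG_0$, the first bound in (a) follows. The second one follows by transposition.

For $w\in H^1(\Omega)$ we have $(e,w)_\Gamma=B(e,G_0(w\delta_\Gamma))$. Galerkin orthogonality and (5) give the $H^{-1/2}(\Gamma)$ bound. This proves the first part of (c).

For the local estimates we take a small disc $D'$ centered on $\Gamma_0$ and reflect the mesh, $v$ and $R_hv$ evenly across the side. The reflected error satisfies the equation preceding (6) with $\Lambda(\chi)=-2(e,\chi)_\Gamma$. The trace theorem in $W^{1,1}$ and the embedding $W^{2,1}_0(D')\subset H^1(D')$ give
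$$|\Lambda|_1\le C\|e\|_{L^\infty(D')}\le Ch\|v\|_{H^2},\qquad |\Lambda|_2\le C\|e\|_{H^{-1/2}(\Gamma)}\le Ch^2\|v\|_{H^2}.$$
For a locally $C^2$ function, (7) yields $\|e\|_{L^\infty(D)}\le C\ell_hh^2$. We insert this improved bound for $|\Lambda|_1$ into (6), on smaller discs, and obtain the rest of (c).

In (b) the function $G_0v$ belongs to $W^{2,4}\subset C^{1,1/2}$ near $\Gamma_0$. Its interpolation error in $W^{1,\infty}$ is therefore $O(h^{1/2})$, and (6) applies. The last claim of (b) follows from $(G_h\delta_\xi,v)_\Omega=(G_hv)(\xi)$. □

We next recall the control reduction. The optimality condition $\alpha u+p|_\Gamma+s^{-1}(u-\Pi u)=0$ for (2) is equivalent to

$$
u=g(q,s):=\Pi q+\sigma(s)(q-\Pi q),\qquad q=-\frac{p|_\Gamma}\alpha,\qquad \sigma(s):=\frac{\alpha s}{1+\alpha s}.
$$

For $s=0$ this is the projection formula of the constrained problem, and it is meaningful for small negative $s$ as well. With $X=(y,p)$, and $G_h$ acting componentwise, the optimality system becomes

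$$
X=G_hF(X,s,\tau),\qquad F(X,s,\tau):=\big(g(q,s)\delta_\Gamma-f(y),\ y-y_d-\tau\eta-f'(y)p\big).\tag{8}
$$

Let $\bar X=(\bar y,\bar p)$ solve (8) for $h=s=\tau=0$, and put $\bar u=\Pi\bar q$. By (5) we have $\bar X\in H^2(\Omega)^2$, and $\bar p$ is of class $C^{2,\gamma}$ away from the corners. For a given $q$ we write $I:=\{a<q<b\}$ and $A:=\Gamma\setminus I$.

**Assumption 1.** *The function $\bar q$ takes the values $a,b$ only at finitely many points $\xi_1,\dots,\xi_n$, $n\ge1$. None of them is a corner, and $\partial\bar q(\xi_i)\ne0$ for all $i$. Moreover, $J''(\bar u)[v,v]>0$ for all $v\in L^2(\Gamma)\setminus\{0\}$ that vanish on $A$.*

The second order condition is weaker than the one in [10], while the transversality is an additional requirement. Assumption 1 is in force from now on.

We choose disjoint closed segments $\Gamma_i$ centered at $\xi_i$, containing no corners, on which $\partial\bar q\ne0$. We put $\Gamma_0:=\bigcup_i\Gamma_i$. The coordinate on $\Gamma_i$ increases from the inactive to the active side.

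## 3. The penalty path

We use the spaces
$$Z:=C(\bar\Omega)^2,\qquad Z_1:=L^{4/3}(\Omega)\times C(\bar\Omega),\qquad Y_1:=\mathcal M\times L^{4/3}(\Omega).$$
By Lemma 1, $G_h\to G_0$ in norm, both from $Y^2$ to $Z$ and from $Y_1$ to $Z_1$. In particular $G_0$ is compact in both settings.

The map $F:Z\times\mathbb R^2\to Y^2$ is strictly differentiable at each point for which $\{q=a\}\cup\{q=b\}$ is a null set. Indeed, let $q_1,q_2$ be within $\varepsilon$ of $q$. Then $\Pi q_1-\Pi q_2-\chi_I(q_1-q_2)$ is bounded by $|q_1-q_2|$ and vanishes outside a set whose measure tends to zero with $\varepsilon$.

A dot denotes $d/ds$. With $\mu:=\chi_I+\sigma\chi_A$ the derivatives of $F$ are

$$
\begin{aligned}
F_X(z,w)&=\big(-\alpha^{-1}\mu w\,\delta_\Gamma-f'(y)z,\ (1-f''(y)p)z-f'(y)w\big),\\
F_s&=\big(\dot\sigma\,(q-\Pi q)\delta_\Gamma,\ 0\big),\qquad F_\tau=(0,-\eta).
\end{aligned}\tag{9}
$$

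The operator $F_X$ is also bounded from $Z_1$ to $Y_1$.

**Lemma 2.** *There are $h_0,s_0,\tau_0>0$ and a ball around $\bar X$ in $Z$ in which (8) has exactly one solution $X_h(s,\tau)$ for $h\in H\cup\{0\}$, $h\le h_0$, $|s|\le s_0$, $|\tau|\le\tau_0$. With constants independent of these parameters the following holds.*

*(a) $X_h$ is $C^1$ in $(s,\tau)$ with values in $Z$. It converges to $X_0$ as $h\to0$, uniformly together with its first derivatives. The operators $L_h:=\mathrm{Id}-G_hF_X(X_h,s,\tau)$ have bounded inverses in $Z$ and in $Z_1$.*

*(b) $|\partial q_h|\ge c$ on $\Gamma_0$. The function $q_h$ takes a value in $\{a,b\}$ at exactly one point $\xi_{h,i}(s,\tau)$ of each $\Gamma_i$ and nowhere else. These points are Lipschitz continuous in $(s,\tau)$.*

*(c) On $\Gamma_0$ we have $q_h=\varphi_h+r_h$. As functions of $(s,\tau)$, $\varphi_h$ has Lipschitz constant $C$ in $C^{1,1/2}(\Gamma_0)$ and $r_h$ has Lipschitz constant $Ch^{1/2}$ in $W^{1,\infty}(\Gamma_0)$.*

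*Proof.* Let $\bar L:=\mathrm{Id}-G_0F_X(\bar X,0,0)$ and suppose that $\bar L(z,w)=0$ in $Z_1$. Then $z,w\in H^{5/4}(\Omega)$, and $z$ is the linearized state belonging to $v:=-\alpha^{-1}\chi_Iw$. The usual formula for $J''$ (see [14]) gives
$$J''(\bar u)[v,v]=\alpha\|v\|^2_{L^2(\Gamma)}+\int_\Omega(1-f''(\bar y)\bar p)z^2=\alpha\|v\|_{L^2(\Gamma)}^2+(v,w)_\Gamma=0 .$$
Hence $v=0$, and then $z=w=0$. By the Fredholm alternative $\bar L$ is invertible in $Z$ and in $Z_1$.

Strict differentiability and Lemma 1(a) show that

$$
X\mapsto X-\bar L^{-1}\big(X-G_hF(X,s,\tau)\big)\tag{10}
$$

is a uniform contraction of a small ball around $\bar X$ if $h,|s|,|\tau|$ are small. Its fixed point is Lipschitz continuous in $(s,\tau)$ and satisfies $\|X_h-X_0\|_Z\le Ch^{1/4}$.

We have $p_h=G_hv_h$, where $v_h:=y_h-y_d-\tau\eta-f'(y_h)p_h$ is Lipschitz continuous in $(s,\tau)$ with values in $C(\bar\Omega)$. Thus Lemma 1(b) gives (c) with $\varphi_h:=-G_0v_h/\alpha$. It also gives
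$$\|q_h-\bar q\|_{W^{1,\infty}(\Gamma_0)}\le C(h^{1/4}+|s|+|\tau|),$$
which implies (b) after decreasing $h_0,s_0,\tau_0$.

By (b), $F$ is differentiable at every point of the path, and $\mu$ depends continuously on $(h,s,\tau)$ in $L^2(\Gamma)$. So $L_h$ is a small perturbation of $\bar L$ in both spaces. Differentiation of (8) gives $\dot X_h=L_h^{-1}G_hF_s$ and $\partial_\tau X_h=L_h^{-1}G_hF_\tau$. This proves (a). □

Any minimizer of (2) that is sufficiently close to $\bar u$ in $L^2(\Gamma)$ lies on this path, by local uniqueness. We mostly suppress $\tau$ and write
$$u_h(s):=g(q_h(s),s),\qquad \bar X_h:=X_h(0),\qquad \bar q_h:=q_h(0),\qquad \bar u_h:=\Pi\bar q_h .$$

**Lemma 3.** *Uniformly in $\tau$, and for each $\varepsilon>0$,*
$$\|\bar q_h-\bar q_0\|_{W^{1,\infty}(\Gamma_0)}\le Ch,\qquad |\xi_{h,i}(0)-\xi_{0,i}(0)|\le C_\varepsilon h^{2-\varepsilon}.$$

*Proof.* The functions $\bar X_0$ are bounded in $H^2(\Omega)^2$, and $\bar p_0$ is bounded in $C^{2,\gamma}$ near $\Gamma_0$. Put
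$$r=(r_y,r_p):=R_h\bar X_0-\bar X_0,\qquad d=(d_y,d_p):=\bar X_h-R_h\bar X_0=G_h\big(F(\bar X_h)-F(\bar X_0)\big).$$
The contraction (10) moves $\bar X_0$ by $\bar L^{-1}r$, so $\|\bar X_h-\bar X_0\|_Z\le C\|r\|_Z\le Ch$. Lemma 1(b) gives $\|d_p\|_{W^{1,\infty}(\Gamma_0)}\le Ch$, and Lemma 1(c) gives the same bound for $r_p$. This is the first assertion.

The linearization error of $\Pi$ between $\bar q_0$ and $\bar q_h$ has size $O(h)$, and it is supported on a set of measure $O(h)$. Hence, with $F_X$ taken at $\bar X_0$,
$$(\mathrm{Id}-G_hF_X)d=G_hF_Xr+O(h^2)\quad\text{in }Z_1 .$$
The volume terms of $F_Xr$ are $O(h^2)$ in $L^2(\Omega)$. For $0<t<1/2$, multiplication by the characteristic function of a fixed number of arcs is bounded in $H^{-t}(\Gamma)$. Interpolating between $H^{-1/2}(\Gamma)$ and $L^2(\Gamma)$ we obtain
$$\|G_h(\chi_Ir_p\delta_\Gamma)\|_{H^1(\Omega)}\le C\|r_p\|_{H^{-t}(\Gamma)}\le C(h^2)^{2t}h^{1-2t}=Ch^{1+2t}.$$
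Thus $\|d_p\|_{C(\bar\Omega)}\le C_\varepsilon h^{2-\varepsilon}$. Lemma 1(c) and Lemma 2(b) complete the proof. □

The next lemma isolates the only part of $\ddot q_h$ that is not Lipschitz continuous in $s$. We define the slopes
$$k_{h,i}(s):=\partial q_h(s)\big(\xi_{h,i}(s)\big).$$
Further, let $\phi_{h,i}(s):=-w|_\Gamma/\alpha$, where $(z,w):=L_h^{-1}G_h(\delta_{\xi_{h,i}(s)},0)$.

**Lemma 4.** *For $0<h\le h_0$ the derivative $\dot q_h$ is Lipschitz continuous in $s$, and for almost all $s$*

$$
\ddot q_h(s)=\rho_h(s)-\sum_{i=1}^n\frac{\psi_{h,i}(s)}{k_{h,i}(s)},\qquad \psi_{h,i}:=(1-\sigma)\,\dot q_h(\xi_{h,i})^2\,\phi_{h,i}.\tag{11}
$$

*The functions $\rho_h$ and $\psi_{h,i}$ are bounded and Lipschitz continuous in $s$ with values in $C(\Gamma)$, uniformly in $h$ and $\tau$.*

*Proof.* We omit the index $h$ except on operators. All bounds below are uniform.

By Lemma 2(b), $\chi_I$ is Lipschitz continuous in $s$ with values in $L^1(\Gamma)$. Hence $F_X:Z_1\to Y_1$ and $L_h^{-1}:Z_1\to Z_1$ are Lipschitz continuous in operator norm. Therefore $\dot X=L_h^{-1}G_hF_s$ is Lipschitz continuous in $Z_1$. It is also bounded in $Z$, and $\dot q$ is bounded in $W^{1,\infty}(\Gamma_0)$ by Lemma 2(c).

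Since $V_h$ is finite dimensional, we may differentiate $\dot X=G_h(F_X\dot X+F_s)$ for almost all $s$. Tested with continuous functions, the derivative of $\chi_I$ is $\sum_i\dot\xi_i\delta_{\xi_i}$. We obtain
$$L_h\ddot X=G_hP+(1-\sigma)\sum_i\dot\xi_i\,\dot q(\xi_i)\,G_h(\delta_{\xi_i},0),$$
where
$$P:=\Big(\big(2\dot\sigma\chi_A\dot q+\ddot\sigma(q-\Pi q)\big)\delta_\Gamma-f''(y)\dot y^2,\ -f'''(y)p\dot y^2-2f''(y)\dot y\dot p\Big).$$
By the properties of $\dot X$ just listed, $P$ is bounded and Lipschitz continuous in $Y_1$. Let $\rho_h$ be the $q$-component of $L_h^{-1}G_hP$. The function $\phi_{h,i}$ is Lipschitz continuous by Lemma 1(b). So is $\dot q(\xi_i)$, because $\dot q$ is Lipschitz continuous in both $s$ and the boundary variable.

Finally, for almost all $s$ either $\xi_i(s)$ is not a node or $\dot\xi_i(s)=0$. In both cases, differentiating the identity $q(s)(\xi_i(s))=\text{const}$ gives

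$$
\dot q(\xi_i)+k_i\dot\xi_i=0 .\tag{12}
$$

This yields (11). □

## 4. Extrapolation with control reduction

For $h>0$ let $d_h=d_h(\tau)$ be the distance between the set $\{\xi_{h,i}(0,\tau):1\le i\le n\}$ and the set of boundary nodes.

**Theorem 1.** *Let Assumption 1 hold. There are $c,C,h_0,s_0,\tau_0>0$ such that for $h\in H\cup\{0\}$, $h\le h_0$, $0<s\le s_0$ and $|\tau|\le\tau_0$*

$$
\|\hat u_h(s)-\bar u_h\|_{C(\Gamma)}\le Cs^2 .\tag{13}
$$

*If $m\ge3$, then*

$$
\|\hat u_h(s)-\bar u_h\|_{C(\Gamma)}\le
\begin{cases}C(s^3+hs^2)&\text{in all cases},\\ Cs^3&\text{if }h>0\text{ and }s\le c\,d_h.\end{cases}\tag{14}
$$

*Proof.* Let $h>0$. Since $\Pi$ is nonexpansive, it suffices to estimate $\sum_j\omega_jq_h(\theta_js)-\bar q_h$. By (3) this expression vanishes if $q_h$ is replaced by a polynomial in $s$ of degree less than $m$. Lemma 4 and Lemma 2(b) show that $\ddot q_h$ is uniformly bounded, so Taylor's formula gives (13).

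Lemma 2(c) implies
$$k_{h,i}(t)=\partial\bar q_h(\xi_{h,i}(t))+O(t).$$
By Lemma 3, $\partial\bar q_h$ differs by $O(h)$ from the Lipschitz function $\partial\bar q_0$. Hence $k_{h,i}(t)=k_{h,i}(0)+O(t+h)$. For $0\le t\le cd_h$ every switching point stays inside its edge, on which $\partial\bar q_h$ is constant. In this case $k_{h,i}(t)=k_{h,i}(0)+O(t)$.

By (11), on $(0,s)$ the function $\ddot q_h$ therefore differs from a fixed element of $C(\Gamma)$ by $O(s+h)$, or by $O(s)$ if $s\le cd_h$. Integrating twice and using (3) we obtain (14). The case $h=0$ follows by letting $h\to0$ for fixed $s$. □

Thus, for $m=3$, the choice $s=h^{2/3}$ already approximates $\bar u_h$ up to $O(h^2)$. The first order bound in [10] requires $s=h^2$ for this accuracy.

**Remark 1.** It is essential to project last. Let $h=0$ and suppose that $v:=\dot q_0(0)(\xi)\ne0$ at a switching point $\xi$, say for the bound $b$. Put $k:=\partial\bar q_0(\xi)$. At the point $\xi+st$ we have, locally uniformly in $t$ as $s\to0$,
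$$\frac1s\Big(\sum_j\omega_ju_0(\theta_js)-\bar u_0\Big)\to\sum_j\omega_j\min\{0,kt+\theta_jv\}-\min\{0,kt\}.$$
The limit has a kink at $t=0$, so it is not zero. Extrapolation of the controls therefore has an $L^2(\Gamma)$ error of at least $cs^{3/2}$, for every $m$. Letting $h\to0$ shows that no higher order can hold mesh-independently.

## 5. Dependence on the sequence of meshes

From now on let $m\ge3$. We show that the term $hs^2$ in (14) is really present, under the following conditions.

**Assumption 2.** *At $h=s=\tau=0$ we have*

*(i) $(\partial_\tau q)(\xi_i)\ne0$ for $i=1,\dots,n$;*

*(ii) $\dot q(\xi_1)\ne0$, $\ \partial^2\bar q(\xi_1)\ne0$ and $f''(\bar y(\xi_1))\,\bar p(\xi_1)\ne1$.*

Condition (ii) concerns a single switching point. Condition (i) only excludes finitely many hyperplanes of directions $\eta$. Indeed, $(\partial_\tau q)(\xi_i)$ is linear in $\eta$, and it suffices to find one $\eta$ for which it is nonzero. Put $w:=G_01$, which is positive at each $\xi_i$ by Hopf's lemma. Let $z$ be the linearized state belonging to $-\chi_Iw/\alpha$. By (9), the choice $\eta=(1-f''(\bar y)\bar p)z-f'(\bar y)w-1$ gives $\partial_\tau p=w$.

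After shrinking $\Gamma_1$ and then $h_0,s_0,\tau_0$, we have $|\partial^2\bar q_0|\ge c$ on $\Gamma_1$, and the other conditions of Assumption 2 persist along the paths. We now apply (12) and its analogue for $\tau$. They show that every $\xi_{h,i}$ is monotone and uniformly bi-Lipschitz in $\tau$, and that the same holds for $\xi_{h,1}$ as a function of $s$.

We orient $\Gamma_1$ so that $\xi_{h,1}$ increases with $s$. This can only change the sign of the term $i=1$ in (11). We abbreviate
$$\bar\xi_h(\tau):=\xi_{h,1}(0,\tau),\qquad \Xi:=\bar\xi_0([-\tau_0,\tau_0]).$$

Our meshes have no special structure, so the slope of $\bar q_h$ need not jump at a given node. The next lemma shows that it jumps at sufficiently many nodes.

**Lemma 5.** *Let Assumptions 1 and 2 hold. There are $c_0,C_0>0$ such that the following holds for small $h>0$.*

*(a) For each $\tau$, every subinterval of $\Gamma_1$ of length $C_0h$ contains a node at which $\partial\bar q_h$ jumps by at least $2c_0h$ in modulus.*

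*(b) There is a set $K_h\subset\Xi$ of nodes, independent of $\tau$, that meets every subinterval of $\Xi$ of length $C_0h$ and has the following property. If $\nu\in K_h$ and $|\nu-\bar\xi_0(\tau)|\le h$, then $\partial\bar q_h(\tau)$ jumps at $\nu$ by at least $c_0h$ in modulus.*

*Proof.* Across an interval of length $C_0h$ the function $\partial\bar q_0$ changes by at least $cC_0h$. By Lemma 3 the step function $\partial\bar q_h$ changes by at least $(cC_0-2C)h$, and it has at most $CC_0$ jumps there. A large $C_0$ gives (a).

For each subinterval of $\Xi$ of length $C_0h$ we choose $\tau'$ with $\bar\xi_0(\tau')$ in this interval. We then choose a node $\nu$ in it according to (a) for $\tau'$. These nodes form $K_h$. If $|\nu-\bar\xi_0(\tau)|\le h$, then $|\tau-\tau'|\le Ch$. By Lemma 2(c) the jumps at $\nu$ for $\tau$ and $\tau'$ differ by at most $Ch^{3/2}$. □

We also have to exclude cancellation between different switching points.

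**Lemma 6.** *Let Assumptions 1 and 2 hold and fix $\tau$. There is a continuous function $\zeta$, compactly supported in the inactive set $I$ of $\bar q_0$, such that $(\phi_{0,i}(0),\zeta)_\Gamma$ equals $1$ for $i=1$ and $0$ for $i\neq1$.*

*Proof.* All quantities are taken at $h=s=0$. By linear algebra it suffices to show that no combination $\sum_ic_i\phi_{0,i}$ with $c_1=1$ vanishes on $I$. Suppose that one does. The corresponding pair $(z,w)$ then has $w=0$ on $I$, and by (9)
$$z=G_0\Big(\sum_ic_i\delta_{\xi_i}-f'(y)z\Big),\qquad w=G_0\big((1-f''(y)p)z-f'(y)w\big).$$

Let $\chi$ be a smooth radial cutoff function around $\xi_i$. Green's formula shows that $G_0\delta_{\xi_i}+\pi^{-1}\chi\ln|x-\xi_i|$ belongs to $G_0Y\subset C^{0,1/4}(\bar\Omega)$. With $\varrho:=|x-\xi_1|$ it follows that $z+\pi^{-1}\ln\varrho$ is Hölder continuous near $\xi_1$.

Put $c_*:=1-f''(y(\xi_1))p(\xi_1)\ne0$ and
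$$w_*:=\frac{c_*}{4\pi}\varrho^2\ln\varrho,\qquad\text{so that}\qquad-\Delta w_*=-\frac{c_*}\pi(\ln\varrho+1).$$
Near $\xi_1$ the difference $w-w_*$ has a Hölder continuous Laplacian and the Robin data $-w_*\in C^{1,\gamma}$. By Schauder's estimate it is $C^2$ up to the boundary. But $w$ vanishes on $\Gamma$ on one side of $\xi_1$, where $\partial^2w_*$ is unbounded. This is a contradiction. □

**Lemma 7.** *Let Assumptions 1 and 2 hold and fix $\tau$.*

*(a) Along a subsequence of $H$, let $\nu_h\in K_h$ satisfy $0<\beta_h:=\nu_h-\bar\xi_h(\tau)=o(h)$. Then for small $h$ in this subsequence there is $s_h\in(0,C\beta_h]$ with*
$$\|\hat u_h(s_h)-\bar u_h\|_{L^2(\Gamma)}\ge c\,h\,s_h^2 .$$

*(b) For all small $h\in H$,*
$$\sup_{0<s\le Ch}\|\hat u_h(s)-\bar u_h\|_{L^2(\Gamma)}\ge c\,h^3 .$$

*Proof.* With $\zeta$ from Lemma 6 put
$$\Psi_h(s):=(q_h(s),\zeta)_\Gamma,\qquad E_h(s):=\sum_j\omega_j\Psi_h(\theta_js)-\Psi_h(0).$$
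For small $h$ and $s$ the projections in $\hat u_h(s)$ and $\bar u_h$ are inactive on the support of $\zeta$. Thus $E_h(s)=(\hat u_h(s)-\bar u_h,\zeta)_\Gamma$, and it suffices to bound $|E_h|$ from below.

Fix $T>0$ and let $0\le s\le Th$. As in the proof of Theorem 1, and by Lemma 3,
$$k_{h,i}(s)=k_{0,i}(0)+O(h).$$
Lemmas 1 and 2 give $\phi_{h,i}(0)\to\phi_{0,i}(0)$ in $C(\Gamma)$. Hence the uniformly Lipschitz functions $(\psi_{h,i}(s),\zeta)_\Gamma$ tend to zero for $i\ne1$ and to a nonzero number for $i=1$, uniformly on $[0,Th]$. Lemma 2(c) also gives
$$k_{h,1}(s)=\partial\bar q_h(\xi_{h,1}(s))+\partial\big(\varphi_h(s)-\varphi_h(0)\big)(\bar\xi_h)+O(h^{3/2}),$$
where the middle term is uniformly Lipschitz continuous in $s$.

We test (11) with $\zeta$ and expand $1/k_{h,i}(s)$ to first order about $k_{0,i}(0)$. This leads to

$$
\ddot\Psi_h(s)=l_h(s)+\lambda\,\partial\bar q_h(\xi_{h,1}(s))+o(h)\qquad\text{uniformly for a.a. }s\in[0,Th].\tag{15}
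$$

Here the $l_h$ are uniformly Lipschitz continuous, and $\lambda\ne0$ does not depend on $h$.

(a) Let $s^*$ be defined by $\xi_{h,1}(s^*)=\nu_h$, and put $s_h:=s^*/\theta_2$. Then $s_h\le C\beta_h=o(h)$, so $\nu_h$ is the only node passed by $\xi_{h,1}$ on $[0,s_h]$. Lemma 3 gives $|\nu_h-\bar\xi_0(\tau)|\le h$. By Lemma 5(b) the jump $j_h$ of $\partial\bar q_h$ at $\nu_h$ therefore satisfies $|j_h|\ge c_0h$. On $[0,s_h]$ formula (15) reads
$$\ddot\Psi_h=\text{const}+\lambda j_h\chi_{\{s>s^*\}}+o(h).$$
We have $\theta_js_h\le s^*$ for $j\ge2$. Integrating twice and using (3) we get
$$E_h(s_h)=\tfrac12\omega_1\lambda j_h(1-\theta_2)^2s_h^2+o(h)s_h^2,$$
which proves (a).

(b) Choose $T$ so large that $\xi_{h,1}$ covers a distance of at least $C_0h$ while $s$ runs through $[h,(T-1)h]$. Consider the step functions
$$W_h(t):=h^{-1}\big(\partial\bar q_h(\xi_{h,1}(ht))-k_{0,1}(0)\big),\qquad 0\le t\le T .$$
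They are uniformly bounded, and their jump points are uniformly separated. By Lemma 5(a) each has a jump of modulus at least $2c_0$ in $[1,T-1]$.

Suppose that $\max_{[0,Th]}|E_h|=o(h^3)$ along a subsequence. We pass to a further subsequence along which two limits exist. First, $W_h$ converges almost everywhere to a step function $W$ with at least one jump in $(0,T)$. Second, $h^{-1}(l_h(ht)-l_h(0))$ converges uniformly to a Lipschitz function $l$.

Now we differentiate $h^{-3}E_h(ht)$ twice with respect to $t$ and pass to the limit in the sense of distributions. The constants in (15) drop out because $\sum_j\omega_j\theta_j^2=0$. We obtain
$$\sum_j\omega_j\theta_j^2\,(l+\lambda W)(\theta_jt)=0\qquad\text{for a.a. }t\in(0,T).$$
At the first jump point of $W$ in $(0,T)$ the term $j=1$ jumps, while all other terms are continuous. This contradiction proves (b). □

Let $\operatorname{ord}(\tau)$ be the supremum of all $r$ for which there are $C,h_1,s_1>0$ with
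$$\|\hat u_h(s)-\bar u_h\|_{L^2(\Gamma)}\le Cs^r\qquad\text{for all }h\in H,\ h\le h_1,\ 0<s\le s_1 .$$
The constants may depend on $\tau$ and $r$. Further, let
$$\kappa:=\inf\Big\{t>0:\ \sum_{h\in H}h^t<\infty\Big\}\in[0,\infty].$$

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $m\ge3$. There is $\tau_0>0$ such that the following holds for $\tau\in(-\tau_0,\tau_0)$.*

*(i) $2\le\operatorname{ord}(\tau)\le3$ for every $\tau$.*

*(ii) $\operatorname{ord}(\tau)=2$ on a residual set.*

*(iii) $\operatorname{ord}(\tau)\ge2+\dfrac1{1+\kappa}$ for almost every $\tau$.*

*(iv) Let $H=\{1/N:N\in\mathcal N\}$ for an infinite set $\mathcal N\subset\mathbb N$. Suppose that the mesh with $h=1/N$ divides the side containing $\xi_1$ into $N$ equal parts. Then*
$$\operatorname{ord}(\tau)=2+\frac1{1+\kappa}\qquad\text{for almost every }\tau .$$

*The same statements hold with $C(\Gamma)$ in place of $L^2(\Gamma)$.*

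*Proof.* Our upper error bounds hold in $C(\Gamma)$ and our lower bounds in $L^2(\Gamma)$, so both norms are treated at once. Assertion (i) follows from (13) and Lemma 7(b).

(ii) Let $O_k$ be the set of all $\tau$ for which there are $h\in H$, $h<\min\{h_0,1/k\}$, and $\nu\in K_h$ with
$$0<\nu-\bar\xi_h(\tau)<e^{-1/h}.$$
This set is open. It is also dense: for small $h$, the image of a given interval under $\bar\xi_h$ contains a point of $K_h$ in its interior. For $\tau\in\bigcap_kO_k$, Lemma 7(a) provides infinitely many $h$ and parameters $s_h\le Ce^{-1/h}$ at which the error is at least
$$chs_h^2\ge cs_h^2/|\ln s_h| .$$
Hence $\operatorname{ord}(\tau)=2$.

(iii) We may assume $\kappa<\infty$. Let $t>\kappa$. There are $O(h^{-1})$ boundary nodes, and the maps $\tau\mapsto\xi_{h,i}(0,\tau)$ are uniformly bi-Lipschitz. Therefore the set $\{\tau:d_h(\tau)<h^{1+t}\}$ has measure $O(h^t)$.

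By the Borel–Cantelli lemma, almost every $\tau$ satisfies $d_h\ge h^{1+t}$ for all small $h$. If $s\le cd_h$, then (14) bounds the error by $Cs^3$. Otherwise $h\le Cs^{1/(1+t)}$, and (14) bounds it by $Cs^{2+1/(1+t)}$. We let $t$ decrease to $\kappa$ along a sequence.

(iv) Here $\kappa\le1$. The case $\kappa=0$ follows from (i) and (iii), so let $0<t<t_1<\kappa$. We identify the side with $[0,1]$, so that its nodes are the points $k/N$.

For $Q$ a power of two put $\mathcal N_Q:=\mathcal N\cap[Q,2Q)$ and $n_Q:=\#\mathcal N_Q$. Infinitely many $Q$ satisfy $n_Q\ge Q^{t_1}$, since otherwise $\kappa\le t_1$. We consider only large $Q$ of this kind and define
$$\beta:=Q^{-1-t},\qquad A_N:=\bigcup_{\nu\in K_{1/N}}(\nu-2\beta,\nu-\beta)\quad(N\in\mathcal N_Q),\qquad \Phi_Q:=\frac1{n_QQ\beta}\sum_{N\in\mathcal N_Q}\chi_{A_N}.$$
By Lemma 5(b), every interval $U\subset\Xi$ satisfies

$$
\liminf_{Q\to\infty}\int_U\Phi_Q\ge c\,|U|,\tag{16}
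$$

with $c$ independent of $U$.

Next we bound $\Phi_Q$ in $L^2$. Let $N,M\in\mathcal N_Q$ and $d:=\gcd(N,M)$. The intervals belonging to $k/N$ and $l/M$ can meet only if $|kM-lN|\le4\beta Q^2$. The integer $kM-lN$ is a multiple of $d$, and each value is attained by at most $d+1\le2d$ pairs with $0\le k\le N$. Hence
$$|A_N\cap A_M|\le\beta\,(8\beta Q^2/d+1)\,2d=16\beta^2Q^2+2\beta d .$$
The divisor bound gives
$$\sum_{M<2Q}\gcd(N,M)\le\sum_{d\mid N}d\cdot\frac{2Q}d\le C_\varepsilon Q^{1+\varepsilon}.$$
With $\varepsilon=t_1-t$ we conclude that
$$\|\Phi_Q\|_{L^2}^2\le16+\frac{CQ^\varepsilon}{n_QQ\beta}\le C .$$

A subsequence of $\Phi_Q$ thus converges weakly in $L^2(\Xi)$ to some $\Phi$. By (16), $\Phi\ge c$ almost everywhere. If a measurable set is disjoint from all $A_N$ with $N$ beyond some bound, then the integral of $\Phi$ over it vanishes, so it is a null set. Hence almost every point of $\Xi$ lies in infinitely many $A_N$. Since $\bar\xi_0$ is bi-Lipschitz, this holds for $\bar\xi_0(\tau)$ for almost every $\tau$.

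Fix such a $\tau$ and let $h=1/N$ run through the corresponding values. As $t<1$, Lemma 3 gives $|\bar\xi_h(\tau)-\bar\xi_0(\tau)|=o(\beta)$. Thus there are $\nu_h\in K_h$ with
$$0<\nu_h-\bar\xi_h(\tau)\le Ch^{1+t}.$$
Lemma 7(a) yields parameters $s_h\le Ch^{1+t}$ at which the error is at least
$$chs_h^2\ge cs_h^{2+1/(1+t)} .$$
So $\operatorname{ord}(\tau)\le2+1/(1+t)$. We let $t$ increase to $\kappa$ along a sequence and combine the result with (iii). □

**Remark 2.** Since $\xi_{h,i}(0,\cdot)$ is strictly monotone, all but countably many $\tau$ satisfy $d_h(\tau)>0$ for every $h\in H$ with $h\le h_0$. For these $\tau$, estimate (14) gives order three for the continuous problem and for each of the discrete problems separately. Nevertheless, in the setting of (iv) the mesh-independent order for almost every $\tau$ is as follows, however large $m\ge3$ is chosen.

| values of $N$ | $\kappa$ | $\operatorname{ord}(\tau)$ |
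|---|---|---|
| all integers, or an arithmetic progression | $1$ | $5/2$ |
| squares | $1/2$ | $8/3$ |
| powers of two | $0$ | $3$ |

The loss of order is confined to the range $s<h$. For $s\ge h$, estimate (14) gives $Cs^3$ uniformly.

## 6. An example

We verify both assumptions for the state equation used in the experiments of [10], with different data. Let $\Omega=(0,1)^2$, $f(y)=y^3$ and
$$Q(x):=(1+x_1-x_1^2)(1+x_2-x_2^2).$$
Then $\partial_nQ+Q=0$ on $\Gamma$, and on each side $Q=1+t-t^2$ in the arc length $t$. Fix $b_0\in(1,5/4)$ and put
$$a:=0,\qquad b:=b_0/\alpha,\qquad \bar p:=-Q,\qquad\bar u:=\Pi(Q/\alpha),\qquad\eta:=1 .$$
Let $\bar y$ be the state belonging to $\bar u$, and define $y_d:=\bar y-\Delta Q+3\bar y^2Q$. Then $(\bar y,\bar p)$ solves (8), and $0\le\bar y\le b$ by the maximum principle.

There are eight switching points, at $t=\frac12\pm\sqrt{5/4-b_0}$ on each side. At each of them $\partial\bar q\ne0$ and $\partial^2\bar q=-2/\alpha$. Moreover,
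$$1-f''(\bar y)\bar p=1+6\bar yQ\ge1 .$$
This gives the second order condition in Assumption 1 and the last condition in Assumption 2.

It remains to check the two first derivatives. As $\alpha\to\infty$ we have $\bar y\to0$ uniformly. Hence (9) shows that, uniformly on $\bar\Omega$,
$$\dot p\to G_0G_0\big(\max\{0,Q-b_0\}\,\delta_\Gamma\big),\qquad \partial_\tau p\to-G_01 .$$
By the maximum principle and Hopf's lemma neither limit vanishes at a switching point. Thus Assumptions 1 and 2 hold for every sufficiently large fixed $\alpha$.

Consider the uniform triangulations of the square with $h=1/N$, $N\in\mathbb N$, and any $m\ge3$. For almost every small constant shift $\tau$ of the desired state, the method (4) then converges mesh-independently with every order below $5/2$ and with no order above $5/2$.
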